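# The Square-Root Price of Delay: Learning Arbitrary Outcomes via Stochastic Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Mann et al. (2019) showed that an immediately observed proxy reduces the log-loss regret of forecasting outcomes delayed by $D$ rounds, over $N$ instances, from order $DN\ln T$ to order $(D+N)\ln T$. Their theorem assumes that proxies and outcomes are both stochastic. We show how much of this gain survives when the proxies remain stochastic but the outcomes are arbitrary, and may depend on the proxies of other rounds. The comparator combines the true proxy distributions with the best proxy-to-outcome map in hindsight. For fixed finite alphabets and all $T\ge N$, we determine the minimax regret up to constant factors. For $D\ge1$ and long horizons it has order $(D+N\sqrt D)\ln T$. We also find the exact price of an instance. For binary outcomes, as $T\to\infty$ and then $N\to\infty$, it is $(\sqrt{D+1}-\tfrac12)\ln T$. The lower bound for this constant lets outcomes depend on later proxies, while the lower bound for the order uses only earlier ones. Both upper bounds are attained by a factored forecaster with a residual correction.

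## 1. Introduction

A recommender system may score a new item many times before it learns whether any recommendation succeeded. Mann et al. (2019) address this with a proxy, an early signal of the eventual outcome. Their factored forecaster learns an instance-to-proxy model without delay and shares one proxy-to-outcome model among all instances. It therefore pays for the delay once rather than once per instance. The guarantee allows adversarial instances, but each outcome must be a fresh draw from a fixed distribution determined by its own proxy.

**Motivating Example:** A course platform predicts whether a student will complete a course, using attendance at the first lesson as a proxy. First lessons may plausibly be modeled as independent trials. Completion is harder to model, since it depends on reviews, study groups and changes made by the instructor. All of these respond to how *other* students began the course. We would like a guarantee that models the early signal and assumes nothing about the late one.

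**The Problem:** We keep the protocol and the proxy model of Mann et al. and let the environment choose the outcomes. The comparator's proxy distributions can still be estimated without delay, and its remaining parameters do not grow in number with $N$. One might therefore expect the additive bound to persist. One might instead expect proxies to become useless, as they do for bandits with adversarial losses (Esposito et al., 2023). We show that the price of an instance lies between these extremes, at the square root of the delay.

**Proposed Solution:** Our forecaster blends a factored prediction with the instance's own delayed outcomes. In the long run it gives the latter a share of $1/\sqrt{D+1}$. It is a tabular relative of the residual architecture that Mann et al. evaluate experimentally.

**Contribution:** We prove three results for log loss, finite alphabets and undelayed stochastic proxies.

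1. We determine the minimax regret for all $D$ and all $T\ge N$, up to factors depending only on the alphabets (Theorem 1). No forecaster extends the additive bound to arbitrary outcomes.
2. For $N$ at least the number $K$ of proxy symbols, we determine the coefficient of $\ln T$ up to the contribution of $K$ instances (Theorem 2). This gives the exact price per instance as $N\to\infty$.
3. If each outcome is independent of earlier proxies, an additive bound holds against every fixed comparator, even under drift or a failure of factorization (Proposition 3).

## 2. Formal Setting & Approach

Let $\mathcal X,\mathcal Z,\mathcal Y$ be the sets of instances, proxies and outcomes, with sizes $N\ge1$, $K\ge2$ and $M\ge2$. Write
$$L=D+1,\qquad m=\min\{K,M\},\qquad H_n=\sum_{i=1}^n 1/i .$$
Distributions are row vectors. If $f$ is a distribution on $\mathcal Z$ and $g$ is a $K\times M$ stochastic matrix, then $(fg)(y)=\sum_z f(z)g(y|z)$.

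**Assumption 1.** *Before the game, the environment fixes instances $x_1,\dots,x_T$ and a distribution $h_x$ on $\mathcal Z$ for each $x$. It draws $z_t\sim h_{x_t}$ independently. It then chooses $y_1,\dots,y_T$ by an arbitrary, possibly randomized, rule that may use $h$, the instances and the proxies.*

The environment never sees the forecasts. We call it *causal* if its rule for $y_t$ does not use $z_{t+1},\dots,z_T$.

In round $t$ the forecaster knows $x_1,\dots,x_t$, the proxies $z_1,\dots,z_{t-1}$ and the outcomes $y_1,\dots,y_{t-L}$. It does not know $h$. It predicts a distribution $\hat p_t$ on $\mathcal Y$. Define
$$\mathrm{Regret}_T(g)=\sum_{t=1}^T\ln\frac{(h_{x_t}g)(y_t)}{\hat p_t(y_t)},\qquad V_T=\inf_{\text{forecaster}}\ \sup_{\text{environment}}\ \mathbb E\Big[\max_g \mathrm{Regret}_T(g)\Big].$$

Mann et al. treat the special case in which $y_t\sim g(\cdot|z_t)$ independently. For that case they prove
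$$\mathbb E[\mathrm{Regret}_T(g)]=O\big(LKM\ln(T/K)+NK\ln(T/N)\big).\tag{1}$$
For arbitrary outcomes, the best bounds we know of come from *direct* forecasters, which ignore the proxies and have regret $O(LNM\ln(1+T/N))$.

**Proposed Approach:** Following Weinberger and Ordentlich (2002), we split the rounds into $L$ *threads* according to $t \bmod L$. Outcomes are undelayed within a thread. All threads share the proxies.

Let $n_t$ be the number of rounds $s<t$ with $x_s=x_t$. Let $\hat h_t$ be the empirical distribution of their proxies, taken to be uniform if $n_t=0$. Set
$$\gamma_t=\sqrt{\min\{n_t+1,L\}}-1,\qquad S_t=\{s\le t:\ x_s=x_t,\ s\equiv t \!\!\pmod L\}.$$
The residual correction acts on the smaller of the two alphabets, which we call $\mathcal W$. We factor $g=g'g''$ through it. If $M\le K$, take $\mathcal W=\mathcal Y$ and $(g',g'')=(g,I)$. Otherwise take $\mathcal W=\mathcal Z$ and $(g',g'')=(I,g)$. Let $\pi$ be the prior under which the rows of $g$ are independent Dirichlet$(\frac12,\dots,\frac12)$.

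> **Algorithm 1: Factored Forecaster with a Square-Root Residual**
>
> Each thread keeps its own copy of the following working model, in which the vectors $\hat h_s$ are treated as constants.
>
> 1. Draw $g\sim\pi$.
> 2. For each round $t$ of the thread in turn, draw $w_t\in\mathcal W$ with probability proportional to
> $$\tfrac12+\sum_{s\in S_t}\gamma_s\,(\hat h_sg')(w)+\#\{s\in S_t:\ s<t,\ w_s=w\},$$
> and then draw $y_t\sim g''(\cdot|w_t)$.
>
> In round $t$, predict the model's conditional distribution of $y_t$ given the observed earlier outcomes of the thread.

The working model only defines the forecasts. We do not assume that the data follow it. When $M\le K$ we have $w_t=y_t$, and each visit to an instance after the $L$th adds $\sqrt L-1$ units of factored prediction for one unit of observed outcome.

**Theorem 1.** *Under Assumption 1, for all $D\ge0$ and $T\ge N$,*
$$c_0\,\Phi\le V_T\le C\,\Phi,\qquad \Phi=\underbrace{L\ln\Big(1+\frac TL\Big)}_{(a)}+\underbrace{N\sqrt L\,\ln\Big(1+\sqrt{\frac{T}{NL}}\Big)}_{(b)} .$$
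*Here $c_0>0$ is universal and $C$ depends only on $K$ and $M$. Algorithm 1 attains the upper bound. The lower bound holds for causal environments and a comparator $g$ fixed before the game.*

Term (a) pays for learning $g$, and term (b) pays for the instances. Term (b) has order $\sqrt{NT}$ up to $T=NL$. After that it grows by order $N\sqrt L$ each time $T$ doubles.

For example, take $N=L$ and $T=NL$, enough for one burst per instance. The bound (1) is $O(N\ln N)$, and direct forecasters suffer $\Omega(N^2)$ against arbitrary outcomes. Theorem 1 gives $V_T=\Theta(N^{3/2})$.

**Theorem 2.** *Fix $K,M,D$ and $N\ge K$, and let*
$$\kappa=(m-1)\Big(\sqrt{D+1}-\frac12\Big).$$
*Under Assumption 1,*
$$\frac{LK(M-1)}2+(N-K)\kappa\ \le\ \liminf_{T\to\infty}\frac{V_T}{\ln T}\ \le\ \limsup_{T\to\infty}\frac{V_T}{\ln T}\ \le\ \frac{LK(M-1)}2+N\kappa .$$
*Algorithm 1 attains the upper bound. The environments used for the lower bound are not required to be causal.*

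After division by $N$, both sides tend to $\kappa$ as $N\to\infty$. Direct forecasters pay at least $(m-1)(D+1)/2$ per instance (Appendix B). With binary outcomes and a delay of a million rounds, the two coefficients are about $1{,}000$ and $500{,}000$. All proofs are in the appendices.

## 3. Where the Square Root Comes From

**The upper bound.** Suppose that every visit added total weight $\omega$, of which one unit is an observed outcome. Our analysis would then charge each instance
$$\frac{m-1}2\Big(\frac L\omega+\omega-1\Big)\ln T$$
to leading order. The part $L/\omega$ is the cost of reacting to adversarial outcomes in $L$ threads. The part $\omega-1$ is the cost of trusting an estimated proxy distribution. The choice $\omega=1$ gives the direct rate, and $\omega=\sqrt L$ gives $\kappa\ln T$.

**The lower bounds.** After $n$ proxies, the forecaster's estimate of $h_x$ has error of order $1/\sqrt n$. The environment draws outcomes whose conditional distribution, given the forecaster's information, is exactly that estimate. The forecaster can then do no better than to predict it.

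The environment also correlates the outcomes with the estimation error, using about $L$ samples from $h_x$ that the forecaster has not seen. These samples detect the error with signal-to-noise ratio $\sqrt{L/n}$. The comparator thus gains about $\sqrt L/n$ per round. Because of the delay, the same samples can be reused for $L$ rounds, so the outcomes disclose information only at the same order of rate as the proxies. Theorem 1 uses private samples. Theorem 2 uses the upcoming proxies, which the forecaster would soon see anyway.

Dependence on earlier proxies is necessary for this effect. Let
$$\Gamma_T=K\min\{L,T\}\Big(\frac{M-1}2H_{\lceil T/L\rceil}+1\Big)=O\big(LKM\ln(1+T/L)\big).$$

**Proposition 3.** *There is a forecaster such that, whenever Assumption 1 holds and each $y_t$ is independent of $(z_1,\dots,z_{t-1})$, every fixed $g$ satisfies*
$$\mathbb E[\mathrm{Regret}_T(g)]\le\Gamma_T+N(K-1)\big(1+\ln(1+T/N)\big).$$

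This covers outcomes $y_t\sim g_t(\cdot|x_t,z_t)$ for any sequence $g_t$ fixed in advance.

## 4. Related Work

The closest work is Mann et al. (2019), from which we take the protocol, the factored comparator and the idea of a residual correction. They give no regret bound for their residual forecaster. Our lower bounds do not contradict (1), since they use outcomes that their assumption excludes.

Vernade et al. (2020) and Esposito et al. (2023) study intermediate observations in delayed bandits. The latter show that such observations can improve the minimax rate when the state-to-loss map is stochastic, and cannot when it is adversarial. Baghi (2026) considers drifting state losses. These works concern bounded losses and competition with the best action.

Interleaving $D+1$ learners, and repeating a symbol throughout the delay, are due to Weinberger and Ordentlich (2002). Joulani et al. (2013) and Ryabchenko et al. (2026) give more general reductions. Flaspohler et al. (2021) reduce the cost of delay with hints that predict the missing gradients. Our proxies need not predict any outcome. They only help to locate the comparator.

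Algorithm 1 builds on the estimator of Krichevsky and Trofimov (1981) and the latent-sequence argument of Cover and Ordentlich (1996). Adding regularizers one at a time, each with its own center, is the device of FTRL-Proximal (McMahan, 2011). Our lower bounds borrow an idea from Kyle (1985), whose informed trader correlates orders with a pricing error while keeping them unpredictable.

Square-root rates for log loss also arise from noisy or privatized labels (Ferrie and Blume-Kohout, 2012; Sima et al., 2024). For the noisy coin, the cause is probabilities near zero. Our constructions for the square-root term keep $h_x$ near a uniform distribution.

## 5. Discussion

The additive guarantee of Mann et al. tolerates drift and a failure of factorization. It does not tolerate arbitrary dependence of outcomes on earlier proxies. Under such dependence, proxies reduce the price of an instance from order $D$ to order $\sqrt D$, and no further.

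Two constants remain open. The bounds in Theorem 2 differ by $K\kappa$, so they do not give the exact coefficient for a fixed $N$. For causal environments we determine the order of the regret but not its leading constant. We have also not addressed delayed proxies, or efficient integration over $g$ for large alphabets.

## Appendix A. Analysis of the Forecaster

The three lemmas of this appendix hold for every realization of the data. Define
$$r(\Lambda)=\frac{m-1}{2\Lambda}+\frac1{2\Lambda^2}.$$
A divergence multiplied by a zero weight is read as zero.

**Lemma 1.** *On an alphabet of size $m$, let $f_1,\dots,f_n$ be distributions and $w_1,\dots,w_n$ be symbols. Let $\gamma_1,\dots,\gamma_n\ge0$, let $e_w$ be the point mass at $w$, and put*
$$\Lambda_i=\sum_{j\le i}(1+\gamma_j),\qquad b_i=\sum_{j\le i}\gamma_jf_j+\sum_{j<i}e_{w_j},\qquad q_i(w)=\frac{b_i(w)+1/2}{\Lambda_i-1+m/2}.$$
*Then every distribution $p$ satisfies*
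$$\sum_i\ln\frac{p(w_i)}{q_i(w_i)}\le\sum_i r(\Lambda_i)+\sum_i\gamma_i\,\mathrm{KL}(f_i\|p).$$

*Proof.* For a nonnegative vector $b$ with total mass $|b|$, let
$$F(b)=\max_p\sum_wb(w)\ln p(w)=\sum_wb(w)\ln b(w)-|b|\ln|b|.$$
The first expression shows that $F$ is subadditive. Since $|b_i|=\Lambda_i-1$, the second gives
$$F(b_i+e_{w_i})-F(b_i)=\int_{b_i(w_i)}^{b_i(w_i)+1}\ln s\,ds-\int_{\Lambda_i-1}^{\Lambda_i}\ln s\,ds .$$
By concavity, the first integral is at most $\ln(b_i(w_i)+\frac12)$. The second equals $\ln\Lambda_i-\sum_{k\ge1}\frac{\Lambda_i^{-k}}{k(k+1)}$. As $\Lambda_i\ge1$, the difference is at most
$$\ln q_i(w_i)+\ln\Big(1+\frac{m/2-1}{\Lambda_i}\Big)+\frac1{2\Lambda_i}+\frac1{2\Lambda_i^2}\le\ln q_i(w_i)+r(\Lambda_i).$$
Build $b_n+e_{w_n}$ by adding $\gamma_1f_1,e_{w_1},\gamma_2f_2,\dots$ in turn, using subadditivity for each $\gamma_if_i$. This gives
$$\sum_i\big[\ln p(w_i)+\gamma_i\langle f_i,\ln p\rangle\big]\le F(b_n+e_{w_n})\le\sum_i\big[\gamma_i\langle f_i,\ln f_i\rangle+\ln q_i(w_i)+r(\Lambda_i)\big].$$
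Rearranging proves the claim, which is trivial if a weighted divergence is infinite. ∎

The next lemma is the argument of Cover and Ordentlich (1996).

**Lemma 2.** *For any distributions $f_1,\dots,f_n$ on $\mathcal Z$, any outcomes $y_1,\dots,y_n$ and any $g$,*
$$\ln\frac{\prod_i(f_ig)(y_i)}{\int\prod_i(f_i\tilde g)(y_i)\,\pi(d\tilde g)}\le K\Big(\frac{M-1}2H_n+1\Big).$$

*Proof.* Expand both products as sums over $\zeta\in\mathcal Z^n$ with weights $\prod_if_i(\zeta_i)$. It suffices to bound, for each $\zeta$, the ratio of $\prod_ig(y_i|\zeta_i)$ to its $\pi$-average. This ratio factors over the $K$ rows. In each row, the Dirichlet mixture is the predictor of Lemma 1 with zero weights and alphabet size $M$. Its log-ratio is at most $\frac{M-1}2H_n+\frac12\sum_i i^{-2}\le\frac{M-1}2H_n+1$. ∎

Let $\Lambda_t=\sum_{s\in S_t}(1+\gamma_s)$, and let $\mathcal T_{x,\rho}$ be the set of rounds of thread $\rho$ with instance $x$. Define
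$$R_x=\sum_{t:\,x_t=x}r(\Lambda_t),\qquad E_x=\sum_\rho\ \sup_G\sum_{t\in\mathcal T_{x,\rho}}\gamma_t\,\mathrm{KL}(\hat h_tG\,\|\,h_xG),$$
where $G$ ranges over $K\times m$ stochastic matrices. Let $T_x$ be the number of visits to $x$, and write $\ln_+=\max\{\ln,0\}$.

**Lemma 3.** *Algorithm 1 satisfies $\max_g\mathrm{Regret}_T(g)\le\Gamma_T+\sum_x(R_x+E_x)$. Moreover,*
$$R_x\le\frac{m-1}2\sqrt L\,\ln_+\frac{T_x}L+2m\sqrt{\min\{T_x,L\}}.\tag{2}$$

*Proof.* Fix a nonempty thread. Let $\Delta$ be its share of $\sum_x(R_x+E_x)$, which depends on neither $g$ nor $w$. Let $Q_g$ denote the working model given $g$. Apply Lemma 1 to each instance, with $p=h_xg'$ and distributions $\hat h_tg'$. For every $g$ and every sequence $w$, it gives
$$\prod_t(h_{x_t}g')(w_t)\le e^\Delta Q_g(w).$$
Multiply by $\prod_tg''(y_t|w_t)$, sum over $w$, and integrate over $g$:
$$\int\prod_t(h_{x_t}g)(y_t)\,\pi(dg)\le e^\Delta\int Q_g(y)\,\pi(dg)=e^\Delta\prod_t\hat p_t(y_t).$$
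Lemma 2 compares the left side with the best $g$. There are $\min\{L,T\}$ nonempty threads, each of length at most $\lceil T/L\rceil$. Summing over them proves the first claim.

For $j\le L$, the $j$th visit to $x$ has $\Lambda_t\ge\sqrt j$. Since $r(\Lambda)\le m/(2\Lambda)$, these visits contribute at most $m\sqrt{\min\{T_x,L\}}$. If $T_x>L$, suppose that $k_\rho$ of the remaining visits lie in thread $\rho$. The $i$th of these has $\Lambda_t\ge i\sqrt L$. By $H_k\le1+\ln(1+k)$ and Jensen's inequality, they contribute at most
$$\sum_\rho\Big(\frac{m-1}{2\sqrt L}H_{k_\rho}+\frac1L\Big)\le\frac{m-1}2\sqrt L\Big(1+\ln\frac{T_x}L\Big)+1 .$$
Adding the two contributions gives (2). ∎

## Appendix B. Proof of Theorem 1

Our lower bounds draw $h$ and $g$ from a prior. A bound on the average of $\mathbb E[\mathrm{Regret}_T(g)]$ then bounds its supremum over fixed environments and comparators. We use three standard facts.

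- Suppose $\mathcal F_t$ contains the forecaster's information, including its random seed, and $y_t$ has conditional law $q$ given $\mathcal F_t$. Then the expected regret of round $t$ is at least $\mathbb E\ln\frac{(h_{x_t}g)(y_t)}{q(y_t)}$.
- A round in which $y_t$ is drawn afresh from $h_{x_t}g$ has nonnegative expected regret. We fill all leftover rounds in this way.
- If $f\sim\mathrm{Dirichlet}(\alpha)$, then $\mathbb E\ln f(w)=\psi(\alpha_w)-\psi(A)$, where $A=|\alpha|$ and $\psi$ is the digamma function.

Since $\ln s-1/s\le\psi(s)\le\ln s$, the last fact shows that the mean $\mu=\alpha/A$ of a Dirichlet distribution on $k$ symbols satisfies
$$\mathbb E\,\mathrm{KL}(\mu\|f)\le\sum_w\mu(w)/\alpha_w=k/A.\tag{3}$$

We first record the classical repetition bound.

**Lemma 4.** *Let $\theta=h_xg$ be uniform on a fixed subset $\Theta$, of positive volume, of a $d$-dimensional face of the simplex, where $d\ge1$. Show $x$ for $b$ blocks of $\ell\le L$ rounds. Draw $s_1,\dots,s_b$ independently from $\theta$, and use $s_i$ as the outcome throughout block $i$. If the forecaster has no other information about $\theta$, its expected regret on these rounds is at least*
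$$\ell\max\Big\{\frac d2\ln b-C_\Theta,\ \ c_\Theta\ln(1+b)\Big\},$$
*where $C_\Theta$ and $c_\Theta>0$ depend only on $\Theta$.*

*Proof.* During block $i$ the forecaster knows at most $s_1,\dots,s_{i-1}$. Its expected regret is therefore at least
$$\ell\sum_iI(\theta;s_i\mid s_1,\dots,s_{i-1})=\ell\,I(\theta;s_1,\dots,s_b).$$
The empirical distribution estimates each of the $d$ free coordinates with mean squared error at most $1/b$. By the Gaussian maximum-entropy bound, the conditional differential entropy of $\theta$ is at most $\frac d2\ln(2\pi e/b)$. This gives the first bound. The second follows from the first for large $b$, and from $I(\theta;s_1)>0$ for the remaining $b$. ∎

Lemma 4 also proves our claims about direct forecasters. Let $g$ be the identity on $m$ symbols, draw each $h_x$ uniformly from their simplex, and show each instance for $\lfloor T/N\rfloor$ consecutive rounds. A forecaster that ignores proxies has regret $\Omega(NL)$ at $T=NL$. As $T\to\infty$, its regret is at least $NL\frac{m-1}2\ln T-O(1)$.

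The next construction applies to forecasters that use the proxies.

**Lemma 5.** *Let $g$ be the identity on two symbols $\{0,1\}$. Show a new instance $x$ for $n$ consecutive rounds, and put $\ell=\min\{n,L\}$ and $b=\lfloor n/\ell\rfloor$. There are a prior on $h_x$ and a causal outcome rule under which every forecaster has expected regret at least $\sqrt\ell\,H_b/43200$ on these rounds.*

*Proof.* Let $J=14400\,\ell$. Draw $\theta=h_x(1)=1-h_x(0)$ from Beta$(J,J)$, independently of all earlier rounds. Form $b$ blocks of length $\ell$. For block $i$, the environment privately draws $k_i\sim\mathrm{Bin}(J,\theta)$. Given $\theta$, these counts are independent of each other and of the proxies.

Consider a round $t$ of block $i$. Given the proxies before $t$ and $k_1,\dots,k_{i-1}$, the posterior of $\theta$ is some Beta$(\alpha_1,\alpha_0)$. Its mass $A=\alpha_0+\alpha_1$ is deterministic, and
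$$2J\le A\le(i+1)J+i\ell\le3iJ.$$
Put $\mu=\alpha_1/A$, $\lambda=\frac12\min\{\mu,1-\mu\}$ and $\sigma=\operatorname{sign}(k_i-J\mu)$. Let $\bar\sigma$ be the mean of $\sigma$ under this posterior. Using a fresh coin, the environment sets $y_t=1$ with probability
$$\mu+\lambda(\sigma-\bar\sigma)\in[0,1],$$
and $y_t=0$ otherwise. This rule is causal.

Let $\mathcal F_t$ contain everything that precedes the instance, the proxies before $t$, the counts $k_1,\dots,k_{i-1}$, and the outcomes of earlier blocks. Because $\ell\le L$, it contains all of the forecaster's observations. The outcomes of earlier blocks are functions of the listed proxies, the listed counts and independent coins. They therefore do not change the joint posterior of $(\theta,k_i)$, and $\Pr(y_t=1\mid\mathcal F_t)=\mu$. The conditional expected regret of the round is thus at least
$$\operatorname{Cov}\Big(y_t,\ln\frac\theta{1-\theta}\,\Big|\,\mathcal F_t\Big)-\mathbb E\big[\mathrm{KL}(\mathrm{Ber}(\mu)\|\mathrm{Ber}(\theta))\mid\mathcal F_t\big].\tag{4}$$
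By (3), the subtracted term is at most $2/A$.

The covariance equals $\lambda\operatorname{Cov}(\sigma,\varphi(k_i)\mid\mathcal F_t)$, where
$$\varphi(k)=\psi(\alpha_1+k)-\psi(\alpha_0+J-k).$$
For $0\le k<J$,
$$\varphi(k+1)-\varphi(k)=\frac1{\alpha_1+k}+\frac1{\alpha_0+J-k-1}\ge\frac4{A+J}\ge\frac2A .$$
Hence $\sigma$ and $\varphi(k_i)-2k_i/A$ are both nondecreasing in $k_i$, and their covariance is nonnegative. The covariance in (4) is therefore at least
$$\frac{2\lambda}A\operatorname{Cov}(\sigma,k_i\mid\mathcal F_t)=\frac{2\lambda}A\,\mathbb E\big[|k_i-J\mu|\mid\mathcal F_t\big]\ge0.$$

For fixed $\mu$, the map $\theta\mapsto\mathbb E|\mathrm{Bin}(J,\theta)-J\mu|$ is convex, being the Bernstein polynomial of a convex function. So the last expectation is at least $\mathbb E|X|$, where $X=\mathrm{Bin}(J,\mu)-J\mu$.

Suppose $\mu\in[\frac14,\frac34]$. Then $v=\mathbb EX^2\ge3J/16$ and $\mathbb EX^4\le3v^2+v\le4v^2$. Hölder's inequality gives
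$$\mathbb E|X|\ge\frac{v^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt J}5.$$
Since also $\lambda\ge\frac18$, the covariance in (4) is at least $\sqrt J/(20A)=6\sqrt\ell/A$.

Finally, $\mathbb E\mu=\frac12$ and $\operatorname{Var}\mu\le\operatorname{Var}\theta=1/(8J+4)$. So $\mu\in[\frac14,\frac34]$ with probability at least $\frac12$. The expectation of (4) is at least
$$\frac{3\sqrt\ell-2}A\ge\frac{\sqrt\ell}{3iJ}.$$
Summing over the $\ell$ rounds of each block, and then over $i\le b$, proves the lemma. ∎

*Proof of Theorem 1.* For the upper bound, data processing and $\mathrm{KL}\le\chi^2$ give, when $n_t\ge1$,
$$\mathbb E\sup_G\mathrm{KL}(\hat h_tG\|h_{x_t}G)\le\mathbb E\,\chi^2(\hat h_t\|h_{x_t})\le\frac{K-1}{n_t}.$$
Since $\gamma_t\le\sqrt{\min\{n_t,L\}}$,
$$\mathbb E[E_x]\le(K-1)\Big(2\sqrt{\min\{T_x,L\}}+\sqrt L\ln_+\frac{T_x}L\Big).$$
Together with (2), this gives $R_x+\mathbb E[E_x]=O\big(K\sqrt L\ln(1+\sqrt{T_x/L})\big)$. The function $n\mapsto\ln(1+\sqrt{n/L})$ is concave, so the sum over $x$ is $O(K)$ times term (b). Also, $\Gamma_T$ is $O(KM)$ times term (a). Lemma 3 completes the upper bound.

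For the lower bound, it suffices to obtain each term in a separate environment.

For (a), let every row of $g$ equal one uniformly drawn distribution on $\{0,1\}$, and show a single instance. Lemma 4 with $\ell=\min\{L,T\}$ and $b=\lfloor T/\ell\rfloor$ gives a universal multiple of $L\ln(1+T/L)$.

For (b), apply Lemma 5 to the $N$ instances in turn, with $n=\lfloor T/N\rfloor\ge T/(2N)$. If $n<L$, then
$$\sqrt\ell H_b=\sqrt n\ge\sqrt{L/2}\,\ln\big(1+\sqrt{T/(NL)}\big).$$
If $n\ge L$, then $\ell=L$ and $T/(NL)\le2b$, so
$$H_b\ge\ln(1+b)\ge\tfrac12\ln\big(1+\sqrt{T/(NL)}\big).$$
In both cases the total regret is at least a universal multiple of (b). ∎

## Appendix C. Proof of Theorem 2

The upper bound needs a sharper estimate of $E_x$. It must be uniform over $h_x$, including distributions with very rare symbols.

**Lemma 6.** *Let $\hat f_n$ be the empirical distribution of the first $n$ terms of an i.i.d. sequence with law $f$ on $\mathcal Z$. For every fixed $S\subseteq\{1,\dots,T\}$,*
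$$\mathbb E\sup_G\sum_{n\in S}\mathrm{KL}(\hat f_nG\|fG)\le\frac{m-1}2\sum_{n\in S}\frac1n+C_K\sqrt{H_T},$$
*where $G$ ranges over $K\times m$ stochastic matrices and $C_K$ depends only on $K$.*

*Proof.* Discard symbols of probability zero. Extend KL to nonnegative vectors by
$$\mathrm{KL}(a\|b)=\sum_wb(w)\,\phi\big(a(w)/b(w)\big),\qquad\phi(s)=s\ln s-s+1.$$
This extension is subadditive in $(a,b)$ and satisfies data processing. Let $Z_n=\{z:nf(z)\ge1\}$, and let a superscript $\circ$ denote restriction to $Z_n$. Then
$$\mathrm{KL}(\hat f_nG\|fG)\le\mathrm{KL}(\hat f_n^\circ G\|f^\circ G)+\sum_{z\notin Z_n}f(z)\,\phi\big(\hat f_n(z)/f(z)\big).$$

*Rare symbols.* A nonnegative variable $U$ with mean one satisfies $\mathbb E[U\ln U]\le\ln\mathbb EU^2$. So each $z$ contributes to the last sum, in expectation and over all $n$, at most
$$\sum_{n<1/f(z)}f(z)\ln\Big(1+\frac1{nf(z)}\Big)\le\int_0^1\ln(1+1/s)\,ds<2 .$$

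*Reduction to a quadratic form.* We have $\phi(s)\le\frac12(s-1)^2+\frac12(1-s)_+^3$. For $s\ge1$ this follows from $\phi''\le1$. For $s\le1$ it follows from $\phi(s)=\sum_{k\ge2}\frac{(1-s)^k}{k(k-1)}$. The cubic term is convex, so data processing applies to it and yields
$$\mathrm{KL}(\hat f_n^\circ G\|f^\circ G)\le\frac12\langle v_n,Pv_n\rangle+\frac12\sum_{z\in Z_n}f(z)\Big|1-\frac{\hat f_n(z)}{f(z)}\Big|^3 .$$
Here, for $z,z'\in Z_n$,
$$v_n(z)=\frac{\hat f_n(z)-f(z)}{\sqrt{f(z)}},\qquad P_{zz'}=\sum_{w:\,(f^\circ G)(w)>0}\frac{\sqrt{f(z)f(z')}\,G(w|z)G(w|z')}{(f^\circ G)(w)} .$$
For $z\in Z_n$, the fourth central moment of $n\hat f_n(z)$ is at most $4(nf(z))^2$. Hence $\mathbb Ev_n(z)^4\le4/n^2$ and $\mathbb E|1-\hat f_n(z)/f(z)|^3\le3(nf(z))^{-3/2}$. The cubic terms therefore sum to $O(K)$ in expectation.

*The mean of the quadratic form.* The matrix $P$ is positive semidefinite with trace at most $m$, so its entries are at most $m$ in absolute value. Let $a=(\sqrt{f(z)})_{z\in Z_n}$. The covariance matrix of $v_n$ is $(I-a\otimes a)/n$, and $\langle a,Pa\rangle=f(Z_n)\ge1-K/n$. For every $G$, it follows that
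$$\mathbb E\langle v_n,Pv_n\rangle\le\frac{m-1}n+\frac K{n^2}.$$

*Uniformity in $G$.* The sets $Z_n$ increase with $n$, so they take at most $K$ nonempty values. On a part $S'$ of $S$ where $Z_n$ is constant, $P$ does not depend on $n$. The supremum over $G$ of the centered quadratic sum on $S'$ is thus at most
$$m\sum_{z,z'}\Big|\sum_{n\in S'}(\xi_n-\mathbb E\xi_n)\Big|,\qquad\xi_n=v_n(z)v_n(z').$$
The process $nv_n$ is a centered random walk. For $n\le n'$, the conditional mean of $\xi_{n'}$ given the first $n$ samples is therefore $(n/n')^2\xi_n$ plus a constant. Hence
$$\operatorname{Cov}(\xi_n,\xi_{n'})=(n/n')^2\operatorname{Var}\xi_n\le4/n'^2,$$
and $\operatorname{Var}\big(\sum_{n\in S'}\xi_n\big)\le8H_T$. The centered sums contribute at most $mK^3\sqrt{8H_T}$ in expectation. Since $m\le K$, this proves the lemma. ∎

For the lower bound, identify $[m]=\{1,\dots,m\}$ with a subset of both $\mathcal Z$ and $\mathcal Y$. Let $u$ be the uniform distribution on $[m]$. The next lemma turns $BL$ proxies into $B$ outcome symbols.

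**Lemma 7.** *For every $\eta>0$ there are $B\in\mathbb N$ and $\delta>0$ with the following property. Let $f\sim\mathrm{Dirichlet}(\alpha)$ on $[m]$, with $A=|\alpha|$ and $\mu=\alpha/A$. Given $f$, let $\zeta$ consist of $BL$ independent draws from $f$. Suppose that*
$$A\ge1/\delta,\qquad\|\mu-u\|_\infty\le\delta,\qquad g(w|w)\ge1-\delta\ \text{ for all }w\in[m].\tag{5}$$
*Then there is a randomized map $\zeta\mapsto(s_1,\dots,s_B)$ such that the $s_i$ are, unconditionally, i.i.d. with law $\mu g$, and*
$$\frac1B\sum_{i=1}^B\mathbb E\ln\frac{(fg)(s_i)}{(\mu g)(s_i)}\ge\frac{\kappa-\eta}A.\tag{6}$$
*Without (5), drawing the $s_i$ i.i.d. from $\mu g$, independently of $(f,\zeta)$, makes the left side of (6) at least $-m/A$.*

*Proof.* *A coupling at the uniform distribution.* First let $w$ be uniform on $[m]^B$ and $\zeta$ uniform on $[m]^{BL}$, with count vectors $a$ and $c$. The vectors
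$$U=\frac{a-Bu}{\sqrt B},\qquad U'=\frac{c-BLu}{\sqrt{BL}}$$
have the same covariance, of trace $(m-1)/m$. As $B\to\infty$, they converge in law to the centered Gaussian with that covariance. Weak convergence together with convergence of second moments implies convergence in quadratic Wasserstein distance (Villani, 2009, Theorem 6.9). So $U$ and $U'$ can be coupled with $\mathbb E\langle U,U'\rangle\to(m-1)/m$.

Extend this coupling to $w$ and $\zeta$ by drawing each sequence given its counts. Since
$$B\sqrt L\,\langle U,U'\rangle=\sum_i\big(c(w_i)-BL/m\big),$$
we can fix $B$ and a coupling $\nu_0$ such that
$$\frac1B\sum_i\mathbb E_{\nu_0}\big[m\,c(w_i)-BL\big]\ge(m-1)\sqrt L-\eta/2.\tag{7}$$

*The map.* From now on $B$ is fixed, and limits are taken as $\delta\to0$, uniformly under (5). Both $\mu^{\otimes B}$ and the actual law of $\zeta$ tend to uniform laws. Gluing $\nu_0$ to a maximal coupling on each side gives a coupling $\nu$ of these two laws. It tends to $\nu_0$ in total variation.

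Given $\zeta$, draw $w\sim\nu(\cdot|\zeta)$, and then draw $s_i\sim g(\cdot|w_i)$ independently. The $s_i$ are i.i.d. with law $\mu g$.

*The gain.* For the analysis, use fresh randomness to draw $w_i'$ given $s_i$, with probabilities $\mu(w')g(s_i|w')/(\mu g)(s_i)$. Then $(fg)(s_i)/(\mu g)(s_i)$ is the mean of $f(w_i')/\mu(w_i')$ given $f$ and $s_i$. By Jensen's inequality,
$$\mathbb E\ln\frac{(fg)(s_i)}{(\mu g)(s_i)}\ge\mathbb E\ln\frac{f(w_i')}{\mu(w_i')}.\tag{8}$$
Given $\zeta$ and $w'$, the law of $f$ is Dirichlet$(\alpha+c)$. For bounded $k$, we have $\psi(s+k)=\ln s+(k-\frac12)/s+O(s^{-2})$. So the right side of (8) equals
$$\frac1A\,\mathbb E\Big[\frac{c(w_i')-1/2}{\mu(w_i')}-BL+\frac12\Big]+O(A^{-2}),$$
with a constant depending only on $B$, $L$ and $m$.

Under (5), $\Pr(w'\ne w)\to0$, so the law of $(w',\zeta)$ tends to $\nu_0$. The bracket is bounded, and its expectation tends to
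$$\mathbb E_{\nu_0}[m\,c(w_i)-BL]-\frac{m-1}2.$$
Averaging over $i$ and applying (7) proves (6) for small enough $\delta$.

For independent draws, (8) still holds, with $w_i'\sim\mu$ independent of $f$. The last claim then follows from (3). ∎

*Proof of Theorem 2.* In this proof, implied constants may depend on everything except $T$, $h$ and the sequences.

*Upper bound.* Fix $x$. As $\rho$ varies, the sets $\{n_t:t\in\mathcal T_{x,\rho},\ n_t\ge1\}$ are deterministic and partition $\{1,\dots,T_x-1\}$. Apply Lemma 6 to each of them and use $\gamma_t\le\sqrt L-1$:
$$\mathbb E[E_x]\le(\sqrt L-1)\frac{m-1}2\ln T+O(\sqrt{\ln T}).$$
By (2), $R_x\le\sqrt L\,\frac{m-1}2\ln T+O(1)$. The two leading coefficients add up to $\kappa$. Since $\Gamma_T=\frac{LK(M-1)}2\ln T+O(1)$, Lemma 3 gives the upper bound.

*Lower bound.* Fix $\eta\in(0,\frac12)$ and take $B$ and $\delta$ from Lemma 7. Draw the rows of $g$ independently. For $z\in[m]$, row $z$ is uniform on the part of the simplex where $g(z|z)\ge1-\delta$. Every other row is uniform on the whole simplex. Show the instances in turn, each for $n=\lfloor T/N\rfloor$ rounds.

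Give the first $K$ instances the proxy distributions $e_z$, one for each $z\in\mathcal Z$. Their proxies carry no information about $g$. By Lemma 4 with $\ell=L$ and $d=M-1$, together they contribute at least $\frac{LK(M-1)}2\ln T-O(1)$. Now reveal $g$ to the forecaster.

For each remaining instance, independently draw $h_x=f\sim\mathrm{Dirichlet}(\beta,\dots,\beta)$ on $[m]$, where $\beta=\max\{1/\delta,\ 1/(\eta\delta^2)\}$. Divide its rounds into *windows*, each made of $B$ blocks of length $L$. Given the proxies of windows $1,\dots,j$, the posterior of $f$ is Dirichlet with mass $A_j=m\beta+jBL$. Call its mean $\mu_j$. Since $\mu_j$ is a conditional expectation of $f$,
$$\mathbb E\|\mu_j-u\|_2^2\le\mathbb E\|f-u\|_2^2\le1/\beta.$$
So this posterior satisfies (5) with probability at least $1-\eta$.

For $1\le j<\lfloor n/(BL)\rfloor$, generate the symbols $s_1,\dots,s_B$ of window $j$ by Lemma 7. Use the posterior just described, and take $\zeta$ to be the proxies of window $j+1$. If (5) fails, use independent draws. The outcome throughout block $i$ of window $j$ is $s_i$. The remaining rounds of the instance are leftover rounds.

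Let $\mathcal G_j$ contain $g$, everything that precedes this instance, the proxies of windows $1,\dots,j$, and the symbols of windows $1,\dots,j-1$. These symbols were generated from $g$, the listed proxies and independent randomness. Given $\mathcal G_j$, therefore, $f$ has the Dirichlet posterior above, and the proxies of window $j+1$ are independent draws from $f$. Hence Lemma 7 applies conditionally on $\mathcal G_j$, and the $s_i$ are conditionally i.i.d. with law $\mu_jg$.

During block $i$, the forecaster's observations are determined by $\mathcal G_j$ and $s_1,\dots,s_{i-1}$. Given these, the outcome has law $\mu_jg$. By Lemma 7, the expected regret in window $j$ is at least
$$\frac{BL}{A_j}\big[(1-\eta)(\kappa-\eta)-\eta m\big].$$
Since $\sum_jBL/A_j=\ln T-O(1)$, summing over the windows and the $N-K$ remaining instances gives
$$\liminf_{T\to\infty}\frac{V_T}{\ln T}\ge\frac{LK(M-1)}2+(N-K)\big[(1-\eta)(\kappa-\eta)-\eta m\big].$$
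Letting $\eta\to0$ completes the proof. ∎

## Appendix D. Proof of Proposition 3

Let $\tilde h_t(z)=(n_t\hat h_t(z)+1)/(n_t+K)$ be the Laplace estimate of $h_{x_t}$. In each thread, predict with the Bayesian mixture of the forecasts $\tilde h_tg$ under the prior $\pi$.

Fix $g$. We may assume that $(h_{x_t}g)(y_t)>0$ almost surely for every $t$, since otherwise the expected regret is $-\infty$. By Lemma 2,
$$\mathrm{Regret}_T(g)\le\Gamma_T+\sum_t\ln\frac{(h_{x_t}g)(y_t)}{(\tilde h_tg)(y_t)}.$$

Write $f=h_{x_t}$ and condition on $y_t=y$. By hypothesis, this does not change the law of $\tilde h_t$. For $f(z)>0$, the binomial bound
$$\mathbb E\frac1{n_t\hat h_t(z)+1}\le\frac1{(n_t+1)f(z)}$$
gives $\mathbb E[f(z)/\tilde h_t(z)]\le(n_t+K)/(n_t+1)$. Let $q(z)=f(z)g(y|z)/(fg)(y)$. Two applications of Jensen's inequality yield
$$\mathbb E\ln\frac{(fg)(y)}{(\tilde h_tg)(y)}\le\sum_zq(z)\,\mathbb E\ln\frac{f(z)}{\tilde h_t(z)}\le\ln\frac{n_t+K}{n_t+1}\le\frac{K-1}{n_t+1}.$$
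Summing over $t$ gives $(K-1)\sum_xH_{T_x}$, which is at most $N(K-1)\big(1+\ln(1+T/N)\big)$ by concavity. ∎
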